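\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ed}{d_{\rm eff}^{\gamma}}
\newcommand{\tH}{\widetilde H}
\newcommand{\hH}{\widehat H}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{How Fast Can Subsampled Newton Methods Converge\\ on High-Dimensional Data?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Subsampled Newton methods combine exact gradients with a Hessian built from $s$ sampled rows. Li, Wang and Zhang proved that $s=O(K\varepsilon^{-2}\log D)$ gives the linear rate $\varepsilon$, where $D$ is the effective dimension and $K$ is $D$ times the ridge coherence. We determine how far any algorithm can improve this. For ridge regression with $s$ uniform samples and $T$ full gradients, the best rate per gradient is, up to absolute constants, $\min\{1,\sqrt{K/s}+(K/s)\log(eD/T)\}$ if $T\le D$, and $\min\{D/T,\sqrt{KD/(sT)}\}$ if $T>D$. This holds whenever $T$ exceeds a polylogarithmic threshold. The lower bounds cover all randomized algorithms, with no span assumption. For $T\le D^{0.99}$ the optimal sample size is therefore $\Theta(K/\varepsilon^2+K\log D/\varepsilon)$. It is attained by learning weights for the sampled rows from a few gradients.
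\end{abstract}

\section{Introduction}

Let $a_1,\dots,a_n\in\R^d$ be the rows of a data matrix $A$, with responses $y_1,\dots,y_n$. We consider ridge regression,
\begin{equation}\label{eq:problem}
\min_{w\in\R^d}\;F(w):=\frac1{2n}\sum_{j=1}^n(a_j^Tw-y_j)^2+\frac\gamma2\|w\|^2,
\end{equation}
whose Hessian is $H=\frac1nA^TA+\gamma I$. Quadratic losses have zero Hessian Lipschitz constant, so a lower bound for \eqref{eq:problem} also limits local convergence theorems for general losses.

A Sub-Sampled Newton (SSN) method uses exact gradients but estimates $H$ from $s$ random rows \cite{roosta,xu}. Li, Wang and Zhang \cite{lwz} showed that $s$ need not grow with $d$. Suppose the effective dimension $\ed$ is at most $D$, and its product with the ridge coherence $\mu^\gamma$ is at most $K$. Then, at constant failure probability,
\begin{equation}\label{eq:lwz}
s=O\big(K\varepsilon^{-2}\log D\big)
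\end{equation}
uniform samples reduce the error by $\varepsilon^T$ in $T$ iterations. They proved similar bounds for Sub-Sampled Proximal Newton (SSPN) and for the distributed method GIANT \cite{giant}.

Later work obtained sharper rates by drawing a new sample or sketch in every iteration \cite{less,na,niu,ma}, so that the total number of rows grows with $T$. These are analyses of particular algorithms. They do not say what can be achieved with a given total amount of sampled data.

\subsection{Our contributions}

With equal weights on the rows, the size \eqref{eq:lwz} is necessary for a spectral approximation of $H$, by the coupon collector example \cite{tropp}. This is not a lower bound for optimization, because every gradient also reveals a product with $H$. Indeed, the coupon collector's Hessian is diagonal, and a single product determines it. So we ask:
\begin{center}
\emph{What is the best rate that any algorithm can get from $s$ sampled rows and $T$ gradients?}
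\end{center}
We prove that the optimal relative error is $(\Theta(\rho))^T$, where
\begin{equation}\label{eq:rho}
\rho=\rho(s,T):=
\begin{cases}
\min\Big\{1,\ \sqrt{\dfrac Ks}+\dfrac Ks\log\dfrac{eD}{T}\Big\},& T\le D,\\[3mm]
\min\Big\{\dfrac DT,\ \sqrt{\dfrac{KD}{sT}}\Big\},& T>D,
\end{cases}
\end{equation}
provided that $T\ge C\log^7(D+s/K)$. The two parameters of \cite{lwz} thus play different roles: $K$ sets the scale for samples, and $D$ sets the scale for gradients.
\begin{itemize}
\item In Section~\ref{sec:lower}, we prove the lower bound for all randomized algorithms. One family of instances gives the square-root terms and $D/T$. A second gives the logarithmic term.
\item In Section~\ref{sec:upper}, we attain \eqref{eq:rho}. For $T\le D$, the algorithm first calibrates the weights of the sampled rows, using only gradients.
\item In Section~\ref{sec:opt}, we deduce the optimal replacement for \eqref{eq:lwz}, and we improve the proximal and distributed bounds of \cite{lwz} for quadratic losses.
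\end{itemize}
The appendices contain the proofs.

\section{Notation and Preliminaries}

\paragraph{Matrix notation.}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|X\|_p$ for the Schatten $p$-norm, $\|X\|_F$ for the Frobenius norm, $\ip XY=\tr X^TY$, and $\|w\|_H^2=w^THw$. For a random matrix, $\tn X_p=(\E\|X\|_p^p)^{1/p}$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

\paragraph{Effective dimension and ridge coherence.}
The quantities in \cite{lwz} can be written as
\[
\ed=\frac1n\sum_{j=1}^na_j^TH^{-1}a_j,\qquad
\mu^\gamma\ed=\max_{j}a_j^TH^{-1}a_j .
\]
Fix $K\ge D\ge3$. The class $\mathcal P(D,K)$ consists of all problems \eqref{eq:problem}, with any $n$, $d$ and $\gamma>0$, such that $\ed\le D$ and $\mu^\gamma\ed\le K$.

\paragraph{Methods and rates.}
An \emph{$(s,T)$-method} is a randomized algorithm that knows $n,d,\gamma,D,K$ and receives $s\ge1$ independent uniform examples $(a_j,y_j)$. It evaluates $\nabla F$ at $w_0=0$ and at $T-1$ further adaptively chosen points, and then outputs any vector $\hat w$. Computation is exact and unrestricted. Since $\nabla F(w)=Hw-b$ with $b=A^Ty/n$, the gradients amount to $b$ and $T-1$ products with $H$.

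Let $w^\star=H^{-1}b$. The \emph{minimax rate} $\rho^\star(s,T)$ is the infimum of the $\varepsilon$ for which some $(s,T)$-method achieves
\begin{equation}\label{eq:goal}
\|\hat w-w^\star\|_H\le\varepsilon^T\|w_0-w^\star\|_H
\end{equation}
with probability at least $2/3$ on every problem in $\mathcal P(D,K)$. Condition \eqref{eq:goal} implies the Euclidean bound stated in \cite{lwz}. Our hard instances have condition number at most $2$, so the lower bounds hold in that form too.

\section{Lower Bounds for All Subsampled Methods}\label{sec:lower}

\subsection{Description of the instances}

The first instance has Gaussian rows, padded with zero rows to reach the allowed coherence. The sample misses at least half of the Gaussian rows. Every product with $H$ then contains new Gaussian noise, and a volume argument turns this noise into a lower bound on the error.

The second instance has about $D$ mutually orthogonal rows, with random directions and independent lengths. Each contributes curvature of order $(K/s)\log(D/T)$, which is little enough that the sample misses at least $8T$ of them. The algorithm must solve a randomly rotated system on the span of the missing rows.

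\subsection{Our lower bounds}

\begin{theorem}[Sampling Noise]\label{thm:noise}
Let $\bar T=\max\{T,D\}$. If $s\le Ke^{\bar T}$, then
\[
\rho^\star(s,T)\ge c\min\Big\{\frac D{\bar T},\ \sqrt{\frac{KD}{s\bar T}}\Big\}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:noise}.
\end{proof}

\begin{theorem}[Missing Directions]\label{thm:missing}
If $\log D\le T\le cD$, then
\[
\rho^\star(s,T)\ge c\min\Big\{1,\ \frac Ks\log\frac DT\Big\}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:missing}.
\end{proof}

\begin{remark}
A method that draws $s_0$ new uniform rows per iteration is an $(s_0T,T)$-method. The theorems therefore also cover resampling and Hessian averaging \cite{na}, together with any use of momentum or quasi-Newton updates.
\end{remark}

\subsection{Comparison with prior work}

Lacotte and Pilanci \cite{lp} found optimal rates for Gaussian and Hadamard sketches, such as $\sqrt{d/s}$ in the Gaussian case. Their optimality is within a class of preconditioned first-order methods. The finite-sum lower bounds of Arjevani and Shamir \cite{as} also restrict the algorithm, and they are stated in terms of the condition number.

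Braverman et al.\ \cite{bhsw} and Derezi\'nski, Epperly and Meyer \cite{dem} treat all randomized algorithms, but give them no rows. We use the fact, from \cite{sear,bhsw}, that a Gaussian or Wishart matrix keeps its form after adaptive queries. The matrix in Theorem~\ref{thm:missing} has independent eigenvalues and lacks this property. We compare it with a Gaussian matrix in relative entropy.

\section{Calibrated Sub-Sampled Newton}\label{sec:upper}

\subsection{Algorithm description}

Let $\tilde a_1,\dots,\tilde a_s$ be the sampled rows, and put
\[
\tH(\xi)=\gamma I+\frac1s\sum_{i=1}^s(1+\xi_i)\tilde a_i\tilde a_i^T,\qquad \tH=\tH(0).
\]
If $T>D$, run preconditioned conjugate gradient (PCG). The preconditioner is $\gamma I$ when $\rho=D/T$, and $\tH$ otherwise. If $T\le D$, set
\begin{equation}\label{eq:param}
\sigma=\sqrt{K/s},\qquad p=4\lceil2\log(eD/T)\rceil,\qquad
\omega=\sigma+\sigma^2p,\qquad \eta=\min\{\tfrac12,\sigma p\}.
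\end{equation}
Fix a small absolute constant $c_1$ and then a large one $C_0$. If $s<C_0Kp$, return $w_0$. Otherwise perform three steps.

\begin{enumerate}
\item \emph{Find a metric.} Let $Y=\tH^{-1/2}H\tH^{-1/2}-I$. Let $m$ be the largest odd integer not exceeding $\min\{c_1/\sigma^2,\,11+\log D\}$, and let $k=2+\lceil100De^{-m}\rceil$. Draw a Gaussian $\Omega\in\R^{d\times2k}$ and let $\Pi$ be the orthogonal projector onto the range of $Y^m\Omega$. (If $2k>d$, take $\Pi=I$.) Set
\[
P=\tH^{1/2}(2I+\Pi Y\Pi)\tH^{1/2}.
\]

\item \emph{Learn the weights.} Let $z_i=P^{-1/2}\tilde a_i/\sqrt s$ and $X(\xi)=P^{-1/2}(\tH(\xi)-H)P^{-1/2}$. Start from $\xi=0$. For $j=0,\dots,p^3-1$, draw new standard Gaussian vectors $g_1,\dots,g_{p^2}$ and compute, with $X=X(\xi)$ and $\theta_j=2/(j+2)$,
\[
\hat q_i=\frac1{p^2}\sum_{l=1}^{p^2}(z_i^TX^{p/2}g_l)(z_i^TX^{p/2-1}g_l),\qquad
\xi_i\leftarrow(1-\theta_j)\xi_i-\theta_j\eta\operatorname{sign}(\hat q_i).
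\]

\item \emph{Solve.} Spend the remaining gradients on PCG with preconditioner $\hH=\tH(\xi)$.
\end{enumerate}
The matrices $Y$ and $X$ are only applied to vectors, at the cost of one gradient per product. Step~2 is a Frank--Wolfe iteration \cite{jaggi} for minimizing $\|X(\xi)\|_p$. It uses at most $p^6$ gradients, however many rows were sampled. All weights stay in $[\frac12,\frac32]$.

\subsection{Our convergence bound}

\begin{theorem}[Global Convergence]\label{thm:upper}
Let $T\ge C\log^7(D+s/K)$. The algorithm above is an $(s,T)$-method. On every problem in $\mathcal P(D,K)$, with probability at least $0.9$,
\[
\|\hat w-w^\star\|_H\le\big(C\rho(s,T)\big)^T\|w_0-w^\star\|_H .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:upper}, which uses Appendix~\ref{ap:sampling}.
\end{proof}

\subsection{Comparison with prior work}

The rate in \cite{lwz} is $O(\sqrt{K\log D/s})$. Theorem~\ref{thm:upper} improves it by a factor of at least order $\sqrt{\log D}$ per iteration once $s\ge K\log^2D$. Niu et al.\ \cite{niu} and Ma, Li and Drineas \cite{ma} also avoid this factor in suitable regimes, but they draw $s$ new samples in each iteration. We use $s$ samples in total.

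For $T>D$, the upper bound follows directly from Winther's classical analysis of conjugate gradient \cite{winther}. Our contribution in that range is the matching lower bound. Adjusting sample weights to match population information is called calibration in survey sampling \cite{ds}. Reweighting also removes the logarithm in spectral sparsification \cite{bss}, where the algorithm reads all $n$ rows.

\section{The Optimal Rate and Sample Size}\label{sec:opt}

\begin{theorem}[Minimax Rate]\label{thm:main}
If $T\ge C\log^7(D+s/K)$, then $c\,\rho(s,T)\le\rho^\star(s,T)\le C\rho(s,T)$.
\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. The hypothesis gives $s\le Ke^T$ and $T\ge\log D$. For $T\le cD$, take the larger of the bounds in Theorems~\ref{thm:noise} and \ref{thm:missing}. For $T>cD$, Theorem~\ref{thm:noise} alone suffices, because $\log(eD/T)\le C$.
\end{proof}

\begin{corollary}[SSN]\label{cor:size}
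Let $0<\varepsilon\le c$ and $C\log^7(D/\varepsilon)\le T\le D$. The least $s$ with $\rho^\star(s,T)\le\varepsilon$ is
\[
\Theta\Big(\frac K{\varepsilon^2}+\frac K\varepsilon\log\frac{eD}T\Big).
\]
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} at a small and at a large constant multiple of this value, and use that $\rho^\star$ is nonincreasing in $s$.
\end{proof}

So neither the coherence nor the exponent of $\varepsilon$ in \eqref{eq:lwz} can be improved. For $T\le D^{0.99}$, the logarithm can be moved from the $\varepsilon^{-2}$ term to an $\varepsilon^{-1}$ term, and no further.

\begin{corollary}[SSPN]\label{cor:prox}
Let $0<\varepsilon\le\frac12$ and $s\ge C(K/\varepsilon^2+K\log D/\varepsilon)$. Run Steps 1 and 2 with $p=4\lceil2\log(eD)\rceil$. They use $O(\log^6D)$ gradients. With probability at least $0.9$, for every convex regularizer $r$, each proximal Newton step on $F+r$ with the matrix $\hH$ contracts the $H$-norm error by $\varepsilon$.
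\end{corollary}
\begin{proof}
See Appendix~\ref{ap:prox}.
\end{proof}

Taking $r=0$ in Corollary~\ref{cor:size} shows that this sample size is optimal for the horizons $T\le D^{0.99}$ covered there.

\begin{remark}[Distributed optimization]
One GIANT iteration uses as many communication rounds as two gradients. Under a random partition, one machine can simulate $s$ independent draws from its $s$ local examples and apply Corollary~\ref{cor:prox} with $\sqrt\varepsilon$ in place of $\varepsilon$. After $O(\log^6D)$ preliminary rounds, it contracts by $\varepsilon$ per two gradients with $s=O(K/\varepsilon+K\log D/\sqrt\varepsilon)$. The bound of \cite{lwz} for GIANT on $m$ machines is $O(K\log(mD)/\varepsilon)$. Our lower bounds do not cover methods that use the local Hessians of all machines.
\end{remark}

\section{Conclusion}

We determined, up to absolute constants, the best convergence rate for ridge regression from $s$ uniform samples and $T$ gradients. The result requires $T$ to be at least polylogarithmic, and the exact rate for smaller $T$ remains open. We did not optimize the exponent $7$, and we do not claim that the calibration step is practical. Matching upper bounds for non-quadratic losses are also open.

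\appendix

\section{Proofs of the Lower Bounds}

\subsection{A common framework}

We construct a random problem that lies in $\mathcal P(D,K)$ with probability at least $0.9$, and on which every deterministic method fails with probability at least $0.9$. By averaging, this rules out randomized methods that succeed with probability $2/3$ throughout the class. We extend a method arbitrarily to inputs outside the class, and we also tell it the sampled indices.

Both constructions have $\gamma=1$, zero responses, and at least one zero row. To obtain $b=e_1$, replace one zero row by the example $(\zeta e_1,n/\zeta)$. This adds the known matrix $\zeta^2e_1e_1^T/n$ to $H$, so products with either Hessian determine products with the other. It moves $H^{-1}e_1$ by at most $\zeta^2$. The bounds below hold for all methods and do not involve $\zeta$. We may therefore take $\zeta$ sufficiently small and ignore this perturbation. Note that $\|w^\star\|_H\le1$.

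Treat the output as a last query. After Gram--Schmidt, and padding if necessary, a method chooses orthonormal vectors $v_1,\dots,v_T$. Each $v_t$ depends only on the sample and on $Hv_1,\dots,Hv_{t-1}$, and $\hat w$ lies in their span. Define
\[
\delta_t=\operatorname{dist}\big(Hv_t,\ \operatorname{span}\{b,Hv_1,\dots,Hv_{t-1}\}\big).
\]

\begin{lemma}[Volume]\label{lem:volume}
If $I\preceq H\preceq2I$, then $\|\hat w-H^{-1}b\|_H\ge2^{-T-1}\|b\|\prod_{t=1}^T\delta_t$.
\end{lemma}
\begin{proof}
The parallelepiped spanned by $b,Hv_1,\dots,Hv_T$ has volume $\|b\|\prod_t\delta_t$. Replacing $b$ by $b-H\hat w$ does not change the volume, which is thus at most $2^T\|b-H\hat w\|$. Finally, $\|b-H\hat w\|\le\sqrt2\,\|\hat w-H^{-1}b\|_H$.
\end{proof}

In dimension $N$, let $\mathcal N_t$ be a subspace of dimension $N-2T$ orthogonal to the $2t$ vectors $v_1,\dots,v_t,b,Hv_1,\dots,Hv_{t-1}$. It is chosen before $Hv_t$ is revealed. Then $\delta_t$ is at least the length of the projection of $Hv_t$ onto $\mathcal N_t$.

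\subsection{Proof of Theorem~\ref{thm:noise}}\label{ap:noise}

\paragraph{The instance.}
For a large constant $C_1$, put
\[
d=N=\lceil C_1\bar T\rceil,\qquad \alpha=\frac D{8N},\qquad
m=\lceil100(N+sD/K)\rceil,\qquad n=\lceil2Km/D\rceil.
\]
Draw independent $z_1,\dots,z_m\sim\mathcal N(0,I_N)$. The first $m$ rows are $\sqrt{\alpha n/m}\,z_j$ and the others are zero. Thus $H=I+\frac\alpha m\sum_jz_jz_j^T$.

The assumption on $s$ gives $m\le202Ne^{N/C_1}$. Hence, with probability at least $0.99$, all $\|z_j\|^2\le2N$ and $\|\frac1m\sum_jz_jz_j^T\|\le2$. On this event $I\preceq H\preceq2I$, $\ed\le2N\alpha\le D$, and $\mu^\gamma\ed\le2N\alpha n/m\le K$.

The expected number of sampled Gaussian rows is at most $sm/n\le m/200$. So with probability at least $0.99$, the number $m'$ of unseen Gaussian rows is at least $m/2$. Given the sample, $H$ is a known matrix plus $\frac\alpha mZ^TZ$, where $Z\in\R^{m'\times N}$ is standard Gaussian.

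\paragraph{The queries.}
At step $t$, first expose $Zv_t$. Write its component orthogonal to $u_1,\dots,u_{t-1}$ as $\ell_tu_t$, with $\|u_t\|=1$ and $\ell_t\ge0$. Then expose $Z^Tu_t$. These data determine $Z^TZv_t$.

At every stage, the block of $Z$ between the orthogonal complements of the exposed left and right vectors is conditionally standard Gaussian. Therefore $\ell_t^2\sim\chi^2_{m'-t+1}$, and the projection of $Z^Tu_t$ onto $\mathcal N_t$ is conditionally standard Gaussian. Moreover,
\[
Z^TZv_t=\ell_tZ^Tu_t+\sum_{j<t}(u_j^TZv_t)Z^Tu_j,
\]
and the last sum is known before $Z^Tu_t$ is exposed. Thus $\delta_t\ge\frac\alpha m\ell_t\|g_t+h_t\|$, where $h_t$ is known and $g_t$ is standard Gaussian in dimension $N-2T$.

A shift can only increase the norm of $g_t$ stochastically. By chi-square tail bounds, with probability at least $1-2Te^{-cN}\ge0.99$ we have $\ell_t^2\ge m/4$ and $\|g_t+h_t\|^2\ge N/4$ for all $t$. Then
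\[
\delta_t\ge\frac\alpha4\sqrt{\frac Nm}\ge c\min\Big\{\frac DN,\sqrt{\frac{KD}{sN}}\Big\}.
\]
Lemma~\ref{lem:volume} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:missing}}\label{ap:missing}

Let $\mathsf P_k$ be the law of $U\operatorname{diag}(\lambda)U^T$, where $U$ is a Haar orthogonal $k\times k$ matrix and the $\lambda_j$ are independent with the semicircle density $f$ on $[-2,2]$. Let $\mathsf Q_k$ be the Gaussian orthogonal ensemble, with density proportional to $\exp(-k\tr W^2/4)$.

\begin{lemma}[Entropy Comparison]\label{lem:kl}
For $k\ge2$, $\operatorname{KL}(\mathsf P_k\|\mathsf Q_k)\le Ck\log k$.
\end{lemma}
\begin{proof}
Both laws have Haar eigenvectors independent of the eigenvalues, so it suffices to compare the eigenvalues. Under $\mathsf Q_k$ their density is $Z_k^{-1}\prod_{i<j}|\lambda_i-\lambda_j|\,e^{-k\sum_j\lambda_j^2/4}$. Mehta's integral and Stirling's formula give
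\[
Z_k=(2/k)^{k(k+1)/4}(2\pi)^{k/2}\prod_{j=1}^k\frac{\Gamma(1+j/2)}{\Gamma(3/2)},\qquad
\log Z_k=-\tfrac38k^2+O(k\log k).
\]
The semicircle law has $\E\lambda_1^2=1$ and $\E\log|\lambda_1-\lambda_2|=-\frac14$. So the relative entropy of the eigenvalues is
\[
k\int f\log f+\frac14\binom k2+\frac{k^2}4+\log Z_k=O(k\log k).\qedhere
\]
\end{proof}

\paragraph{The instance.}
Since $1\le T\le cD$, we may assume that $D$ is large. Put
\[
d=N=\lfloor D\rfloor,\qquad \alpha=\frac18\min\Big\{1,\frac Ks\log\frac DT\Big\},\qquad
n=\lceil K/\alpha\rceil,\qquad \tau=\frac K{4n}\in\Big[\frac\alpha8,\frac\alpha4\Big].
\]
Draw a Haar orthonormal basis $u_1,\dots,u_N$ and independent semicircular $\lambda_j$. The first $N$ rows are $\sqrt{K(2+\lambda_j)/4}\,u_j$ and the others are zero. Then $H=I+\tau\sum_j(2+\lambda_j)u_ju_j^T$ satisfies $I\preceq H\preceq2I$, and the problem lies in $\mathcal P(D,K)$.

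Each row is missed with probability $(1-1/n)^s\ge e^{-2s/n}\ge(T/D)^{1/4}$. The number $k$ of missed nonzero rows thus has mean at least $N(T/D)^{1/4}\ge1000T$, if $c$ is small. These events are negatively correlated, so the variance of $k$ is at most its mean. By Chebyshev's inequality, $k\ge8T$ with probability at least $0.99$.

Let $\mathcal U$ be the span of the missed rows. Given the sample, $\mathcal U$ is known, and so is the restriction of $H$ to $\mathcal U^\perp$. On $\mathcal U$ we have $H=(1+2\tau)I+\tau W$ with $W\sim\mathsf P_k$. The projection $b'$ of $e_1$ onto $\mathcal U$ has norm at least $1/N$ with probability at least $0.98$.

The method induces a method for the system on $\mathcal U$ with right-hand side $b'$, and its error there is no larger than its total error. From now on $v_t$, $\delta_t$ and $\mathcal N_t$ refer to this $k$-dimensional system.

\paragraph{The queries.}
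Consider the event $\mathcal E=\{\prod_t\delta_t\le(\beta\tau)^T\}$, where $0<\beta<\frac12$. We first bound its probability when $W\sim\mathsf Q_k$. Given the earlier answers, the projection of $Wv_t$ onto $\mathcal N_t$ is then $\mathcal N(0,I/k)$. With $q=\lfloor k/4\rfloor$, the negative moments of the chi-square law give
\[
\E\big[(\delta_t/\tau)^{-2q}\mid\text{past}\big]\le\prod_{j=1}^q\frac k{k-2T-2j}\le4^q.
\]
By Markov's inequality, $\mathsf Q_k(\mathcal E)\le(2\beta)^{2qT}$. Data processing for relative entropy and Lemma~\ref{lem:kl} now yield
\[
\mathsf P_k(\mathcal E)\le\frac{\operatorname{KL}(\mathsf P_k\|\mathsf Q_k)+\log2}{\log(1/\mathsf Q_k(\mathcal E))}
\le\frac{C\log k}{T\log(1/(2\beta))}.
\]
Since $T\ge\log D\ge\log k$, this is at most $0.01$ for a small absolute $\beta$. Outside $\mathcal E$, Lemma~\ref{lem:volume} bounds the error below by $2^{-T-1}N^{-1}(\beta\tau)^T$. This is at least $(c\alpha)^T$, because $N\le e^T$. \qed

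\section{Random Sampling in Schatten Norms}\label{ap:sampling}

Let $x_i=H^{-1/2}\tilde a_i$ and $M=\E x_ix_i^T$. Then $\|x_i\|^2\le K$, $M\preceq I$ and $\tr M\le D$. Write
\[
B=\frac1s\sum_ix_ix_i^T,\qquad E=B-M=H^{-1/2}(\tH-H)H^{-1/2}.
\]
This appendix shows that good weights exist. Appendix~\ref{ap:conv} finds them from gradients.

We use three standard facts. Here $g,g'$ are independent standard Gaussian vectors, and the $\epsilon_i$ are independent random signs.
\begin{itemize}
\item \emph{Noncommutative Khintchine} \cite[Section 9.8]{pisier03}. For $q\ge2$,
\[
\tn{\textstyle\sum_ig_iA_i}_q\le C\sqrt q\,\max\big\{\|(\textstyle\sum_iA_iA_i^T)^{1/2}\|_q,\ \|(\sum_iA_i^TA_i)^{1/2}\|_q\big\},
\]
and the same holds with $\epsilon_i$ in place of $g_i$.
\item \emph{Contraction} \cite{mz}. If $\psi$ is $L$-Lipschitz, then for any functions $h$ and $f_i$,
\[
\E\sup_Z\big[h(Z)+\textstyle\sum_i\epsilon_i\psi(f_i(Z))\big]\le\E\sup_Z\big[h(Z)+L\sum_i\epsilon_if_i(Z)\big].
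\]
\item \emph{Maurey--Pisier} \cite[Theorem 2.2]{pisier86}. If $\phi:\R^s\to\R^s$ is Lipschitz with Jacobian $J_\phi$, and $\Lambda$ is convex, then $\E\Lambda(\phi(g)-\E\phi(g))\le\E\Lambda(\frac\pi2J_\phi(g)g')$.
\end{itemize}

\begin{lemma}[Equal Weights]\label{lem:moment}
For $2\le q\le c/\sigma^2$, we have $\tn E_q\le C\sigma\sqrt q\,D^{1/q}$ and $\tn B_q\le CD^{1/q}$.
\end{lemma}
\begin{proof}
Symmetrization and Khintchine give $\tn E_q\le C\sigma\sqrt q\,(\E\tr B^{q/2})^{1/q}$. Also $\tr B^{q/2}\le\tr B+\tr B^q$ and $\tn B_q\le D^{1/q}+\tn E_q$. Hence $\tn E_q\le C\sigma\sqrt q\,(2D^{1/q}+\tn E_q)$. Rearrange.
\end{proof}

\subsection{Two Gaussian estimates}

The first estimate is an intrinsic freeness bound in the sense of \cite{bbvh}; see \cite{fock} for recent refinements. We use it only as a tool and prove the form we need. The potential comes from Lehner's formula \cite{lehner}. Kathuria \cite{kathuria} also uses a regularization of that formula as a potential along a random walk.

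\begin{lemma}\label{lem:free}
Let $X=\sum_ig_iA_i$ be symmetric of size $N$. Suppose that $\E X^2\preceq\sigma^2I$, and that $\E\ip ZX^2\le v^2\|Z\|_F^2$ for all $Z$, where $v>0$. Then $\tn X_p\le CN^{1/p}(\sigma+v\sqrt p)$ for $p\ge2$.
\end{lemma}
\begin{proof}
Let $\cS(G)=\E XGX$, a self-adjoint map that preserves positive semidefiniteness. For $t\in[1,2]$ let $\cS_t(G)=t\cS(G)+v^2G$. Fix $\beta>0$ and define
\[
\Psi_t(U)=\min_{G\succ0}\tr\exp\big(\beta(U+G^{-1}+\cS_t(G))\big).
\]
The term $G^{-1}+v^2G$ ensures that the minimum is attained. Let $G$ be a minimizer, and let $R\succ0$ be the matrix exponential there. Stationarity reads
\begin{equation}\label{eq:stat}
R=G\cS_t(R)G=tG\cS(R)G+v^2GRG.
\end{equation}
Thus $v^2GRG\preceq R$. Testing on the top eigenvector of $G$ gives $\|G\|\le1/v$. Taking traces in \eqref{eq:stat} gives $t\ip R{\cS(G^2)}\le\tr R$.

For any vector $u$,
\begin{align*}
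\E\|\cS(GXG)u\|^2
&=\sum_k\E\ip{G\cS(e_ku^T)G}X^2
\le\sum_k\|\cS(e_ku^T)G\|_F^2\\
&=\sum_j\big\|\E[(GXu)_jX]\big\|_F^2
\le v^2\,\E\|GXu\|^2=v^2u^T\cS(G^2)u.
\end{align*}
The first inequality uses $v\|G\|\le1$. The second uses $\|\E[\chi X]\|_F^2\le v^2\E\chi^2$ for scalar random variables $\chi$, which is the dual form of the hypothesis. In addition,
\[
\E\ip R{(v^2GXG)^2}=v^4\ip{GRG}{\cS(G^2)}\le v^2\ip R{\cS(G^2)}.
\]
Together these give
\begin{equation}\label{eq:var}
\E\ip R{\cS_t(GXG)^2}\le2(t^2+1)t^{-1}v^2\tr R\le5v^2\tr R.
\end{equation}

Now let $W=m^{-1/2}\sum_i\epsilon_iA_i$ with $m$ large. In $\Psi_{t-1/m}(U+W)$, use the test matrix $(G^{-1}-W)^{-1}$. The exponent changes by $\beta\Delta$, where
\[
\Delta=\cS_t(GWG)+\cS_t(GWGWG)-\tfrac1m\cS(G)+O(m^{-3/2}).
\]
The remainder is uniform in $U$ and $t$, because $\|G\|\le1/v$. The first term has mean zero. By \eqref{eq:stat}, $\ip R{\cS_t(GWGWG)}=\ip R{WGW}$, whose mean is $\ip R{\cS(G)}/m$. So $\E\ip R\Delta=O(m^{-3/2})\tr R$. The Golden--Thompson inequality and \eqref{eq:var} give
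\[
\E\Psi_{t-1/m}(U+W)\le\E\ip R{e^{\beta\Delta}}
\le\Big(1+\frac{3\beta^2v^2}m+O(m^{-3/2})\Big)\Psi_t(U).
\]
Iterate this $m$ times from $t=2$ and $U=0$, and let $m\to\infty$. We have $\Psi_1(U)\ge\tr e^{\beta U}$. A scalar $G$ shows that $\Psi_2(0)\le Ne^{\beta a}$ with $a=3\sigma+2v$. By the central limit theorem and Fatou's lemma,
\[
\E\tr e^{\pm\beta X}\le Ne^{\beta a+3\beta^2v^2}.
\]
Finally, use $(|x|-a)_+^p\le(p/\beta)^pe^{\beta(|x|-a)}$ with $\beta=\sqrt p/v$.
\end{proof}

The next proof starts by removing the top eigenspace of a Gram matrix, as in \cite{bjm}.

\begin{lemma}\label{lem:gauss}
Let $\|z_i\|\le\sigma$ and $\Sigma=\sum_iz_iz_i^T\preceq I$. Put $\cA(u)=\sum_iu_iz_iz_i^T$ and $\Lambda_\eta(u)=\min_{\|\xi\|_\infty\le\eta}\|\cA(u-\xi)\|_p$. For all $p\ge4$ and $\eta>0$,
\[
\E\Lambda_\eta(g)\le C\Big(\sigma+\frac{\sigma^2p}\eta\Big)(\tr\Sigma)^{1/p}.
\]
\end{lemma}
\begin{proof}
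Fix $p$, and let $C_*$ be the best constant over all families $(z_i)$ and all $\sigma,\eta$. Khintchine with $\xi=0$ shows that $C_*$ is finite. Write $\tau=\tr\Sigma$ and $X=\cA(g)$, so that $\E X^2\preceq\sigma^2\Sigma$.

\emph{Small eigenvalues.} Let $Q$ be the spectral projector of $\Sigma$ for the eigenvalues below $p^{-2}$. We claim that
\begin{equation}\label{eq:tail}
\tn{QX}_p\le C\sigma\tau^{1/p}.
\end{equation}
Let $q=p/2$ and $X'=\cA(g')$. Jensen's inequality and the rotation $(g\pm g')/\sqrt2$ give
\[
\tn{QX}_p^2=\tn{XQX}_q\le\|\E XQX\|_q+2\tn{XQX'}_q.
\]
The first term is at most $\sigma^2\tau^{1/q}$. For the second, condition on $X'$ and apply Khintchine to $A_i=z_iz_i^TQX'$.

On one side, $\sum_iA_i^TA_i\preceq\sigma^2p^{-2}X'^2$, and $\tn{X'}_q\le C\sigma\sqrt p\,\tau^{1/q}$. On the other, $\sum_iA_iA_i^T=\sum_ib_i^2z_iz_i^T$ with $b_i=\|X'Qz_i\|$. We have $\E b_i^2\le\sigma^4p^{-2}$, so Gaussian moment comparison gives $(\E b_i^q)^{1/q}\le C\sigma^2/\sqrt p$. Since $\Sigma\preceq I$, Jensen's inequality on each eigenvector gives
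\[
\tr\Big(\sum_ib_i^2z_iz_i^T\Big)^{q/2}\le\sum_ib_i^q\|z_i\|^2.
\]
Both sides therefore contribute at most $C\sigma^2\tau^{1/q}$, which proves \eqref{eq:tail}.

\emph{A linear correction.} Let $\Gamma=\cA^*\cA$, so $\Gamma_{ij}=(z_i^Tz_j)^2$. Set $v=6\sigma^2\sqrt p/\eta$, and let $L$ be the spectral projector of $\Gamma$ for the eigenvalues above $v^2$. The matrix $X^\circ=\cA(g-Lg)$ satisfies $\E\ip Z{X^\circ}^2\le v^2\|Z\|_F^2$. It is a conditional expectation of $X$, so it inherits \eqref{eq:tail} and the bound $\E(X^\circ)^2\preceq\sigma^2I$. Apply Lemma~\ref{lem:free} to its compression to the range of $I-Q$, which has dimension at most $p^2\tau$. This gives
\begin{equation}\label{eq:linear}
\tn{X^\circ}_p\le C(\sigma+\sigma^2p/\eta)\tau^{1/p}.
\end{equation}

\emph{Clipping the correction.} The variance of $(Lg)_i$ is $L_{ii}\le\Gamma_{ii}/v^2\le\eta^2/(36p)$. So each index lies in $S=\{i:|(Lg)_i|>\eta/2\}$ with probability at most $e^{-9p/2}$. Let $\phi(g)$ be $Lg$ minus its coordinatewise clipping to $[-\eta/2,\eta/2]$. Then
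\[
\Lambda_\eta(g)\le\|X^\circ\|_p+\Lambda_{\eta/2}(\phi(g)).
\]
The map $\phi$ is odd, and its Jacobian is $1_SL$, where $1_S$ is the coordinate projector. The function $\Lambda_{\eta/2}$ is convex. Maurey--Pisier and Jensen's inequality give
\[
\E\Lambda_{\eta/2}(\phi(g))\le\E\Lambda_{\eta/2}\big(\tfrac\pi21_SLg'\big)
\le\tfrac\pi2\,\E\Lambda_{\eta/\pi}(1_Sg').
\]
Apply the definition of $C_*$ to the subfamily $S$, whose expected trace is at most $e^{-9p/2}\tau$. The last expression is then at most $\frac{\pi^2}2e^{-9/2}C_*(\sigma+\sigma^2p/\eta)\tau^{1/p}$. With \eqref{eq:linear}, we obtain $C_*\le C+C_*/2$.
\end{proof}

\subsection{Existence of good weights}

\begin{lemma}\label{lem:weights}
With the parameters \eqref{eq:param} and $s\ge C_0Kp$,
\[
\E\min_{\|\xi\|_\infty\le\eta}\big\|H^{-1/2}(\tH(\xi)-H)H^{-1/2}\big\|_p\le C\omega D^{1/p}.
\]
\end{lemma}
\begin{proof}
Let $Z$ range over the symmetric matrices in the unit ball of the norm dual to $\|\cdot\|_p$, and let $f(x)=x^TZx$. Let $\nu$ be the law of $x_1$ and $\nu_s$ the empirical law. Put $\psi(y)=y-\frac\eta2|y|$. By the minimax theorem, the minimum in the lemma equals
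\[
\sup_Z\big[(\nu_s-\nu)f-\eta\,\nu_s|f|\big]
=\sup_Z\big[(\nu_s-\nu)\psi(f)-\tfrac\eta2(\nu_s+\nu)|f|\big].
\]
We symmetrize with this offset, as in \cite{lrs}. Replace $\nu$ by an independent sample, using Jensen's inequality. The offset is unchanged when paired points are swapped. Hence the expectation is at most
\[
2\,\E\sup_Z\frac1s\sum_i\big[\epsilon_i\psi(f(x_i))-\tfrac\eta2|f(x_i)|\big].
\]
Apply contraction with $L=\frac54$, and then replace the signs by Gaussians using Jensen's inequality. With $a=\frac52\sqrt{\pi/2}$, the result is at most
\[
\E\sup_Z\frac1s\sum_i\big[ag_if(x_i)-\eta|f(x_i)|\big]
=a\,\E\min_{\|\xi\|_\infty\le\eta/a}\|W_\xi\|_p,\qquad
W_\xi=\frac1s\sum_i(g_i-\xi_i)x_ix_i^T.
\]

Let $\Pi_0$ be the spectral projector of $B$ for $[0,2]$, and let $k$ be the rank of $I-\Pi_0$. Given the sample, apply Lemma~\ref{lem:gauss} to the vectors $\Pi_0x_i/\sqrt{2s}$. Since $\sigma^2p/\eta\le2\omega$ and $\E\tr B\le D$, it provides a feasible $\xi$ with $\E\|\Pi_0W_\xi\Pi_0\|_p\le C\omega D^{1/p}$. By H\"older's inequality,
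\[
\E\|W_\xi-\Pi_0W_\xi\Pi_0\|_p\le2(\E k)^{1/(2p)}\tn{W_\xi}_{2p}.
\]
Khintchine and Lemma~\ref{lem:moment} give
\[
\tn{W_\xi}_{2p}\le C\sigma\sqrt p\,\tn B_p^{1/2}+\eta\tn B_{2p}\le CD^{1/(2p)}.
\]
Since $M\preceq I$, the matrix $E$ has at least $k$ eigenvalues above $1$. So $\E k\le\E\tr E^{4p}\le(C\sigma^2p)^{2p}D$. The remaining part thus contributes at most $C\sigma^2pD^{1/p}\le C\omega D^{1/p}$.
\end{proof}

\section{Convergence of Calibrated Sub-Sampled Newton}\label{ap:conv}

\subsection{The three steps}

In Lemmas~\ref{lem:metric} and \ref{lem:fw} we assume only $1\le T\le D$ and $s\ge C_0Kp$.

\begin{lemma}[Step 1]\label{lem:metric}
Step 1 uses at most $C\log D+C\sigma^2T$ products with $H$. With probability at least $0.98$,
\begin{equation}\label{eq:metric}
\tfrac12(H+\tH)\preceq P\preceq\tfrac32(H+\tH).
\end{equation}
\end{lemma}
\begin{proof}
For small $c_1$, Lemma~\ref{lem:moment} gives $\E\tr(10E)^{2m}\le De^{-m}$. So $\tr(10E)^{2m}\le k$ with probability at least $0.99$. Condition on this event.

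Each eigenvalue $\lambda$ of $E$ corresponds to the eigenvalue $-\lambda/(1+\lambda)$ of $Y$. At most $k$ of them have $|\lambda|>0.1$. For the others, $|\lambda/(1+\lambda)|\le|10\lambda|/9$. Hence the singular values of $Y$ satisfy $\varsigma_{k+1}\le1/9$ and $\sum_{j>k}\varsigma_j^{2m}\le9^{-2m}k$.

For odd $m$ and $4\le2k\le d$, Theorems 9.2 and 10.6 of \cite{hmt} give
\[
\E_\Omega\|(I-\Pi)Y\|^m\le3\varsigma_{k+1}^m+4\Big(\frac1k\sum_{j>k}\varsigma_j^{2m}\Big)^{1/2}\le7\cdot9^{-m}.
\]
Since $m\ge9$, Markov's inequality gives $\|(I-\Pi)Y\|\le\frac14$ with probability at least $0.99$. Then $\|Y-\Pi Y\Pi\|\le\frac12$. So $P-(H+\tH)$ lies between $-\tH/2$ and $\tH/2$, which implies \eqref{eq:metric}.

The cost is at most $2k(m+1)\le Cm(1+De^{-m})$, and $m\le C\log D$. If $11+\log D\le c_1/\sigma^2$, then $De^{-m}\le1$. Otherwise $m\ge c_1/(2\sigma^2)\ge p$. In that case $De^{-m/2}\le T$, and so $mDe^{-m}\le Tme^{-m/2}\le C\sigma^2T$.
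\end{proof}

\begin{lemma}[Step 2]\label{lem:fw}
With probability at least $0.95$, \eqref{eq:metric} holds and Step 2 returns $\xi$ with $\|X(\xi)\|_p\le C\omega D^{1/p}$.
\end{lemma}
\begin{proof}
By Lemmas~\ref{lem:weights} and \ref{lem:metric} and Markov's inequality, the following hold together with probability at least $0.96$: the bound \eqref{eq:metric}; $\tr B\le100D$; and $u_*:=\|X(\xi^*)\|_p\le C\omega D^{1/p}$ for some $\|\xi^*\|_\infty\le\eta$. Condition on them. The matrix $\Sigma=\sum_iz_iz_i^T$ then has $\Sigma\preceq2I$ and $\tr\Sigma\le200D$. So both $\|\Sigma\|_p$ and $\|\Sigma\|_{p/2}^{1/2}$ are at most $CD^{1/p}$.

Consider one iteration. Write $X=X(\xi)$, $u=\|X\|_p$ and $q_i=z_i^TX^{p-1}z_i$. The estimate $\hat q_i$ is unbiased for $q_i$, with variance at most $2p^{-2}(z_i^TX^pz_i)(z_i^TX^{p-2}z_i)$. The inequalities of Minkowski, Cauchy--Schwarz and H\"older give
\[
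\Big(\E\Big[\sum_i|\hat q_i-q_i|\Big]^2\Big)^{1/2}
\le\frac{\sqrt2}p\big(\tr(\Sigma X^p)\tr(\Sigma X^{p-2})\big)^{1/2}
\le\frac CpD^{1/p}u^{p-1}.
\]
Put $Z=X^{p-1}/u^{p-1}$ and $h=2\eta u^{1-p}\sum_i|\hat q_i-q_i|$, taking both to be zero if $u=0$. Since $\eta\le p\omega$, we have $\E h^2\le C\omega^2D^{2/p}$.

The vector $\xi'=-\eta\operatorname{sign}(\hat q)$ minimizes $\ip{\hat q}{\cdot}$ over the box $[-\eta,\eta]^s$. Also, $Z$ has dual norm at most one. Therefore $\ip Z{X(\xi')}\le\ip Z{X(\xi^*)}+h\le u_*+h$. Thus $W=X(\xi')-X$ satisfies
\[
\ip ZW\le u_*+h-u,\qquad \|W\|_p\le2\eta\|\Sigma\|_p\le Cp\,\omega D^{1/p}.
\]
Smoothness of the Schatten norm \cite{bcl} states that
\[
\|X+\theta W\|_p^2\le u^2+2\theta u\ip ZW+(p-1)\theta^2\|W\|_p^2.
\]
Use $2u(u_*+h)\le u^2+(u_*+h)^2$ and take expectations. With $V=C\omega^2D^{2/p}$, the successive values of $u$ obey
\[
\E u_{j+1}^2\le(1-\theta_j)\E u_j^2+\theta_jV+\theta_j^2p^3V.
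\]
By induction, $\E u_j^2\le V+4p^3V/(j+2)$ for $j\ge1$. At $j=p^3$ this is at most $5V$. Markov's inequality finishes the proof.
\end{proof}

\begin{lemma}[Step 3; after \cite{winther}]\label{lem:cg}
Let $\hH\succ0$, and let $\mu_1,\dots,\mu_d$ be the eigenvalues of $H^{-1}\hH$. If $t<d$, there is a set $J$ of $t$ indices such that $t$ steps of PCG have relative $H$-norm error at most $\prod_{j\in J}2|\mu_j-1|$. If $t\ge d$, the error is zero.
\end{lemma}
\begin{proof}
Let $\lambda_j=1/\mu_j$. For any polynomial $\varphi$ of degree at most $t$ with $\varphi(0)=1$, the relative error is at most $\max_i|\varphi(\lambda_i)|$. This settles $t\ge d$. Otherwise let $J$ index the $t$ largest values of $|\lambda_j-1|$, and take $\varphi(x)=\prod_{j\in J}(1-x/\lambda_j)$. It vanishes at $\lambda_j$ for $j\in J$. For $i\notin J$ and $j\in J$,
\[
|1-\lambda_i/\lambda_j|\le2|\lambda_j-1|/\lambda_j=2|\mu_j-1|.\qedhere
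\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{ap:upper}

We repeatedly use the fact that the geometric mean of $t$ nonnegative numbers is at most $t^{-1/q}$ times their $\ell_q$ norm.

\paragraph{The case $T>D$.}
For $\hH=\gamma I$, we have $\sum_j|\mu_j-1|=\ed\le D$. For $\hH=\tH$, we have $\sum_j(\mu_j-1)^2=\|E\|_F^2$, whose mean is at most $\E\|x_1\|^4/s\le KD/s$. By Lemma~\ref{lem:cg} and Markov's inequality, $T-1$ steps give relative error at most $(C\rho)^{T-1}$ with probability at least $0.9$. The hypothesis on $T$ gives $\rho\ge e^{-CT}$, so this is at most $(C\rho)^T$ with a larger $C$.

\paragraph{The case $T\le D$.}
If $s<C_0Kp$, then $\rho\ge c$ and returning $w_0$ suffices. Otherwise $\omega\le C\rho$. The number $t$ of PCG steps satisfies
\[
T-t\le C\log^6D+C\sigma^2T\le T/2,
\]
when $C_0$ and the constant in the hypothesis are large. Also $(D/t)^{1/p}\le C$. With probability at least $0.9$, the conclusion of Lemma~\ref{lem:fw} holds and, by Lemma~\ref{lem:moment}, $\|E\|_p\le CD^{1/p}$.

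We have $\frac12\tH\preceq\hH\preceq\frac32\tH$, so $H+\hH\succeq P/3$. The numbers $(\mu_j-1)/(\mu_j+1)$ are the eigenvalues of
\[
(H+\hH)^{-1/2}(\hH-H)(H+\hH)^{-1/2},
\]
whose Schatten $p$-norm is at most $3\|X(\xi)\|_p$. So the geometric mean of their absolute values over $J$ is at most $C\omega(D/t)^{1/p}\le C\omega$.

Next, $\mu_j\le\frac32(1+\lambda_j(E))$ when both lists are sorted. So the geometric mean of $\mu_j+1$ over $J$ is at most $\frac52+\frac32t^{-1/p}\|E\|_p\le C$.

Lemma~\ref{lem:cg} now bounds the relative error by $(C\omega)^t\le(C\omega)^T\sigma^{-(T-t)}$. Finally,
\[
(T-t)\log(1/\sigma)\le C\log^7(D+s/K)+CT\sigma^2\log(1/\sigma)\le CT.
\]
Hence the relative error is at most $(C\rho)^T$. \qed

\subsection{Proof of Corollary~\ref{cor:prox}}\label{ap:prox}

The stated $p$ is the choice \eqref{eq:param} for $T=1$, and the assumption on $s$ gives $s\ge C_0Kp$. By Lemma~\ref{lem:metric}, Steps 1 and 2 use $O(\log^6D)$ gradients.

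Now $D^{1/p}\le2$. By Lemmas~\ref{lem:moment} and \ref{lem:fw}, with probability at least $0.9$ we have $\|E\|\le C$, hence $P\preceq CH$, and also $\|X(\xi)\|\le C\omega$. If the constant in the sample size is large, it follows that
\[
(1-\varepsilon/2)H\preceq\hH\preceq(1+\varepsilon/2)H.
\]
The rest is the argument of \cite{lwz}. Let $\Delta_t$ be the difference between the $t$-th iterate and the minimizer of $F+r$. That minimizer is a fixed point of the step, and the proximal map in the metric $\hH$ is nonexpansive. So $\|\Delta_{t+1}\|_{\hH}\le\|(\hH-H)\Delta_t\|_{\hH^{-1}}$. Converting both norms gives
\[
\|\Delta_{t+1}\|_H\le\frac{\varepsilon/2}{1-\varepsilon/2}\|\Delta_t\|_H\le\varepsilon\|\Delta_t\|_H.
\]
This proves the corollary. \qed

\end{document}
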